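# Random Secants as Ridge Regularization in Conditional Generative Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Christoffel sampling with generative models involve a supremum over all secants of the model. Implementations replace it by a maximum over $M$ random secants, and the resulting sampling distributions depend visibly on the prompt. We ask what this dependence measures. For latent diffusion generators such as Stable Diffusion, we show that it disappears as $M\to\infty$. For Gaussian secants with covariance $\Sigma$, we prove that the finite-$M$ estimator concentrates around a *ridge* Christoffel function, with ridge parameter determined by $\det(I+\Sigma/\lambda)=M^2$. The law extends to all log-concave priors, up to logarithmic factors and powers of $M$. For arbitrary Lipschitz generators, we then prove a recovery guarantee in terms of the *empirical* prompt compatibility factor and show that it is sharp up to logarithmic factors.

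## 1 Introduction

In compressed sensing, a signal $f^*\in\mathbb R^n$ is estimated from $m\ll n$ measurements
$$y=Af^*+w,$$
where $w$ is noise. The generative approach of Bora et al. [2] searches for $f^*$ in the range of a pretrained generator. When $A$ consists of Fourier rows, the frequencies can be adapted to the generator through its generalized Christoffel function [3] or its local coherences [4, 5]. The same principle has been applied to sensor placement with diffusion priors [6].

DeLise and Dexter [1] extend this theory to prompt-conditioned generators. They measure the cost of using different prompts for the signal, the recovery and the sampling by a compatibility factor $\Lambda$. With Stable Diffusion, they find that estimates of this factor vary substantially with the prompts and the guidance scale.

In these works, the object that is analyzed differs from the object that is computed. The theorems concern the exact Christoffel function, whereas the experiments take a maximum over finitely many random secants. The justification offered is that this maximum converges [1, 6]. Provably accurate approximations are available for linear spaces, by other algorithms [7, 8]. To our knowledge, the value of the random-secant estimator at finite $M$ has not been characterized.

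Conditioning makes the distinction important. The exact Christoffel function depends only on which signals the generator can produce, while a prompt may change only how likely they are. *What, then, does the empirical compatibility factor measure, and does it control recovery?* This paper answers both parts of this question.

### 1.1 Contributions

- We show that for latent diffusion generators, all empirical compatibility factors converge to the same number, whatever the prompts and guidance scales (Theorem 3.2).
- We identify the estimator at finite $M$. For Gaussian priors it approximates a ridge Christoffel function of effective dimension $d_M\le 2\log M$, with relative error $O(\log d_M/d_M)$ at every frequency (Theorem 3.3). A two-sided version holds for every log-concave prior (Theorem 3.4).
- We prove a recovery guarantee for Lipschitz generators in which the empirical factor replaces the exact one. The decoder is least squares followed by a clipping step (Theorem 3.7).
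- We show that this measurement count is necessary for every decoder, up to logarithmic factors, even with exponentially many secants (Theorem 3.9).

## 2 Problem setup

We follow the setting of [1]. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $n\ge2$. The symbols $C$, $\lesssim$ and $\asymp$ involve only absolute constants.

### 2.1 Measurements and prompt-conditioned classes

Let $D=\{1,\dots,n\}$, and let $L_if$ be the $i$th coefficient of the unitary discrete Fourier transform of $f\in\mathbb R^n$. Then $|L_if|^2=f^\top E_if$ for real positive semidefinite matrices $E_i$ with
$$\operatorname{rank}E_i\le2,\qquad \sum_{i\in D}E_i=I. \tag{1}$$
Set $p_h(i)=|L_ih|^2/\|h\|^2$, using the convention $0/0=0$ here and below. The Christoffel function of $\mathbb S\subseteq\mathbb R^n$ and its total mass are
$$K(\mathbb S)(i)=\sup_{h\in\mathbb S}p_h(i),\qquad \kappa(\mathbb S)=\sum_{i\in D}K(\mathbb S)(i).$$

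Given a distribution $\mu$ on $D$, draw $\Omega=(I_1,\dots,I_m)$ independently from $\mu$ and put
$$A_\Omega f=\left(\frac{L_{I_j}f}{\sqrt{m\,\mu(I_j)}}\right)_{j\le m},\qquad \underline\mu=\min_{i\in D}\mu(i).$$

A conditional generator is a family of measurable maps $G(\cdot,c):\mathbb R^k\to\mathbb R^n$. We write $\mathbb F_c(R)=\{G(z,c):\|z\|\le R\}$ and regard the guidance scale as part of the prompt $c$. The signal, recovery and sampling prompts are $c_*$, $c_r$ and $c_s$. All random latent vectors are standard Gaussian.

### 2.2 Empirical and ridge Christoffel functions

The following estimator is Algorithm 1 of [1], which originates in [3].

**Definition 2.1 (Empirical Christoffel function).** A *random secant* for $(c_1,c_2)$ is $h=G(z,c_1)-G(z',c_2)$ with $z,z'$ independent. Given independent copies $h_1,\dots,h_M$, set
$$\widetilde K_M^{c_1,c_2}(i)=\max_{\ell\le M}p_{h_\ell}(i),\qquad \widetilde\kappa_M^{c_1,c_2}=\sum_{i\in D}\widetilde K_M^{c_1,c_2}(i).$$
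For $0\le\zeta<1$, the empirical sampling distribution and compatibility factor are
$$\widetilde\mu_c(i)=(1-\zeta)\frac{\widetilde K_M^{c,c}(i)}{\widetilde\kappa_M^{c,c}}+\frac\zeta n,\qquad \widetilde\Lambda_M(c_1,c_2,c_3)=\max_{i\in D}\frac{\widetilde K_M^{c_1,c_2}(i)}{\widetilde\mu_{c_3}(i)}.$$
If $\widetilde\kappa_M^{c,c}=0$, we take $\widetilde\mu_c$ to be uniform. We omit superscripts when the prompts are clear.

We will compare this estimator with a deterministic function.

**Definition 2.2 (Ridge Christoffel function).** Let $\Sigma\ne0$ be a covariance matrix with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. For $\lambda>0$, define
$$K_\lambda(i)=\max_{x\ne0}\frac{|L_i\Sigma^{1/2}x|^2}{\|\Sigma^{1/2}x\|^2+\lambda\|x\|^2},$$
$$d(\lambda)=\sum_j\frac{\sigma_j}{\sigma_j+\lambda},\qquad \mathcal I(\lambda)=\frac12\log\det\left(I+\frac\Sigma\lambda\right).$$
For real $N>1$, let $\lambda_N$ be the unique solution of $\mathcal I(\lambda_N)=\log N$, and put $d_N=d(\lambda_N)$.

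**Remark 2.3 (Relation to ridge leverage scores).** With $H_\lambda=\Sigma(\Sigma+\lambda I)^{-1}$, we have $K_\lambda(i)=\|H_\lambda^{1/2}E_iH_\lambda^{1/2}\|$. The trace of the same matrix is the ridge leverage score of [9]; see [10] for its connection with Christoffel functions. By (1), the two differ by a factor of at most two. Together with $u/(1+u)\le\log(1+u)$, this gives
$$\tfrac12d_N\le\sum_{i\in D}K_{\lambda_N}(i)\le d_N\le2\log N. \tag{2}$$

## 3 Main theoretical results

All proofs are in Appendix A.

### 3.1 Prompt independence in the limit

**Definition 3.1 (Latent diffusion generator).** We call $G$ a latent diffusion generator if
$$G(\cdot,c)=\mathcal D\circ\Phi_{t_0,c}\circ\dots\circ\Phi_{1,c},\qquad \Phi_{t,c}(x)=a_tx+r_t(x,c).$$
Here $\mathcal D:\mathbb R^k\to\mathbb R^n$ is continuous and nonconstant, $a_t>0$, and each $r_t(\cdot,c)$ is continuous and bounded. Neither $\mathcal D$ nor $a_t$ depends on $c$.

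A deterministic DDIM step [11] without sample clipping has this form, with $r_t$ a multiple of the predicted noise. The noise predictor of Stable Diffusion 1.5 ends in a group normalization, an activation and a convolution, so its output is bounded. Guidance takes a linear combination of two such outputs. The definition therefore covers the architecture used in [1].

**Theorem 3.2 (The limit does not depend on the prompts).** *Let $G$ be a latent diffusion generator and $\mathbb F=\mathcal D(\mathbb R^k)$.*

1. *For every $c$ we have $G(\mathbb R^k,c)=\mathbb F$. Moreover, there are finite constants $b_c$ such that $\mathbb F_c(R)\subseteq\mathbb F_{c'}(R+b_c+b_{c'})$ for all $c,c',R$.*
2. *For all $c_1,c_2$, almost surely $\widetilde K_M^{c_1,c_2}\to K(\mathbb F-\mathbb F)$ as $M\to\infty$. Hence $\widetilde\Lambda_M(c_1,c_2,c_3)$ has the same limit for every triple. For $\zeta=0$, the limit is $\kappa(\mathbb F-\mathbb F)$.*
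3. *If $\mathcal D$ has a derivative of rank $k'$ at some point, then $\kappa(\mathbb F-\mathbb F)\ge k'/2$.*

The first statement is a relative of the familiar fact that invertible generators have no representation error [12], although it does not need invertibility. The classes at a fixed radius $R$ may differ, but the limit of the estimator does not see these differences. For such generators, all prompt dependence in $\widetilde\Lambda_M$ comes from stopping at finite $M$.

### 3.2 The estimator at finite $M$

We begin with centered Gaussian secants. These arise whenever $c_1=c_2$ and $G(z,c_1)$ is Gaussian, with any mean and covariance.

**Theorem 3.3 (Ridge law for Gaussian priors).** *Suppose that the random secant has law $\mathcal N(0,\Sigma)$ with $\Sigma\neq0$, and let $M\ge2$. For every $i\in D$ and $0<s\le1$, with probability at least $1-5s^{-1}e^{-sd_M/8}$,*
$$e^{-s}K_{\lambda_M}(i)\le\widetilde K_M(i)\le e^sK_{\lambda_M}(i).$$
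*If $d_M\ge3$, then for every $i\in D$,*
$$\mathbb E\left|\widetilde K_M(i)-K_{\lambda_M}(i)\right|\le C\,\frac{\log d_M}{d_M}\,K_{\lambda_M}(i).$$

The error is relative, so the theorem also describes the frequencies of very small probability that can determine a compatibility factor. If the first conclusion holds at all frequencies for both $c_r$ and $c_s$, then $\widetilde\Lambda_M(c_r,c_r,c_s)$ is within a factor $e^{3s}$ of the compatibility factor built from the two ridge functions.

The number $\mathcal I(\lambda)$ is the mutual information between a Gaussian secant and its observation in white Gaussian noise of variance $\lambda$. Thus $M$ secants resolve the model down to the noise level at which this information equals $\log M$.

A coarser version of the law holds well beyond Gaussian priors. The next hypothesis is satisfied whenever $c_1=c_2$ and $G(z,c_1)$ has a log-concave law that is not a point mass.

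**Theorem 3.4 (Ridge law for log-concave priors).** *Suppose that the random secant is symmetric and log-concave with covariance $\Sigma\ne0$, and let $M\ge C$. With probability at least $1-1/M-2n/M^2$, simultaneously for all $i\in D$,*
$$\frac{1}{C\log M}\,K_{\lambda_{M^{1/12}}}(i)\le\widetilde K_M(i)\le C\log M\cdot K_{\lambda_{M^3}}(i).$$

By (2), Theorem 3.3 gives $\mathbb E\widetilde\kappa_M\lesssim\log M$ when $d_M\ge3$, and Theorem 3.4 gives $\widetilde\kappa_M\lesssim\log^2M$ on its event. In both cases the limiting mass is at least $\frac12\operatorname{rank}\Sigma$. In the Gaussian case, reaching a fixed fraction of that mass therefore takes a number of secants exponential in the rank.

**Remark 3.5 (Comparison with implicit regularization in sketching).** The closest result we know is due to Dereziński et al. [13]. Under concentration and stable-rank assumptions, they show that the expected projection onto the *span* of $M$ random vectors is close to $H_\lambda$, where $d(\lambda)=M$. Theorem 3.3 concerns the best *single* vector among $M$, which is a large-deviation question. A ridge appears again, but it is selected by a log-determinant, and its effective dimension is at most $2\log M$.

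### 3.3 Recovery under the empirical compatibility factor

Since $\widetilde\Lambda_M$ can be far below the exact factor, it cannot simply be substituted into the theorems of [1]. We now prove a guarantee for $\widetilde\Lambda_M$ itself, with no log-concavity assumption.

Let $\mu=\widetilde\mu_{c_s}$ with $\zeta>0$, and choose any $\overline\Lambda\ge\widetilde\Lambda_M(c_*,c_r,c_s)$. Both $\overline\Lambda$ and $m$ may depend on the secants. Using fresh independent latents, draw a target $f^*=G(z^*,c_*)$ and reference signals $g_j=G(z_j,c_r)$ for $j=1,\dots,J$. Then draw $\Omega$ from $\mu$ and observe $y=A_\Omega f^*+w$. The noise is arbitrary subject to $\|w\|\le\eta$, for a known constant $\eta$.

**Definition 3.6 (Clipping).** Let $g$ minimize $\|y-A_\Omega g_j\|$ among the references, and set $T=2(\|y-A_\Omega g\|+\eta)$. For $f\in\mathbb R^n$, define $\Pi f$ by projecting each coefficient $L_if$ onto the disc with center $L_ig$ and radius $T\sqrt{\overline\Lambda\mu(i)}$.

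The signal $\Pi f$ is real because $\mu$ agrees at conjugate frequencies.

**Theorem 3.7 (Recovery from finitely many secants).** *Let $G(\cdot,c_r)$ be $L$-Lipschitz on the ball of radius $R$. Fix $0<\tau\le1/6$, $0<\delta<1$ and $\xi>0$. Suppose that*
$$M\ge\frac{4J}{\tau^2\delta}\,\mathbb E\widetilde\kappa_M^{c_*,c_r},\qquad m\ge\frac{\overline\Lambda}{\tau^2}\left[k\log\left(1+\frac{2LR}{\tau\xi\sqrt{\underline\mu}}\right)+\log\frac{6J}\delta\right].$$
*Then, with probability at least $1-\delta-\mathbb P(\min_j\|f^*-g_j\|>\xi)$ over all draws,*
$$\|\Pi f-f^*\|\le\|y-A_\Omega f\|+3\eta+11\tau\xi\qquad\text{for every }f\in\mathbb F_{c_r}(R).$$

The bound applies to the output of any optimizer over $\mathbb F_{c_r}(R)$. For a latent diffusion generator, Theorem 3.2 places $f^*$ in this class once $R\ge\|z^*\|+b_{c_*}+b_{c_r}$. A fit whose residual is within $\omega$ of optimal then has error at most $\omega+4\eta+11\tau\xi$ after clipping. A mismatched prompt is paid for through $\widetilde\Lambda_M$ and through the distance $\xi$ to the nearest reference.

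**Remark 3.8 (Comparison with existing guarantees).** The Lipschitz bound in [1] has the form $m\gtrsim\Lambda k\log(\cdot)$ with the exact factor $\Lambda\ge\kappa$. It is at least of order $k^2$ whenever the generator has a derivative of rank $k$ inside the latent ball. The guarantees in [3, 4, 6] also involve exact Christoffel functions or coherences. Theorem 3.7 uses the computed factor and does not require the estimator to be near its limit. In exchange, the target is random, and accuracy $\tau\xi$ costs a factor $\tau^{-2}$.

The last cost is unavoidable, and so is the linear dependence on the empirical factor.

**Theorem 3.9 (Necessity of the empirical factor).** *Let $k\ge C$ be a multiple of $4$, and suppose that*
$$0<\tau\le1,\quad \rho\ge1,\quad k^2\le M\le e^{k/16},\quad n\ge2\rho k/\tau^2,\quad 0\le\zeta\le\tfrac12.$$
*There is a linear generator with prompts $c_*=c_r$ and $c_s$, whose ranges coincide, with the following properties.*

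1. *With probability at least $0.9$, we have $\widetilde\Lambda_M(c_r,c_r,c_s)\asymp\rho\log M$.*
2. *If $m\le\rho k/(C\tau^2)$ noiseless measurements are drawn from $\widetilde\mu_{c_s}$, then every estimator $\widehat f$ satisfies $\|\widehat f-f^*\|\ge\tau/3$ with probability at least $0.7$.*

Error below $\tau/3$ thus requires $m\gtrsim\tau^{-2}\widetilde\Lambda_Mk/\log M$. For this generator, Theorem 3.7 applies with $J=1$, $\xi=2$, $L=k^{-1/2}$, $R=2\sqrt k$ and $\zeta=1/2$. It shows that $O(\tau^{-2}\widetilde\Lambda_Mk\log n)$ measurements suffice once $M\gtrsim\tau^{-2}\log M$.

The exact Christoffel functions of the two prompts in this example are equal, and they are constant on the $k$ active frequencies. Sampling from them gives exact recovery from $O(k\log k)$ measurements, by coupon collection. The mismatch penalty $\rho$ is therefore a real cost, and here it is created entirely by the estimator.

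## 4 Implications for experiments

We report no new experiments. Stable Diffusion is not known to satisfy the hypotheses of Theorems 3.3 and 3.4, so comparisons with those theorems are interpretations only.

**Size of the factor.** With $M=10^4$ and $\zeta=0$, DeLise and Dexter report a matched factor of $12$ for the prompt "sunset beach". For comparison, $2\log M\approx18.4$. In their three-channel block model the rank in (1) is at most $6$, so the proof of Theorem 3.2 gives a limit of at least $k'/6$. If the image decoder has a derivative of full rank $16{,}384$ anywhere, this limit exceeds $2{,}700$.

**Apparent convergence.** The diagnostics in [1] compare independent runs, and the authors caution that these do not establish convergence. Theorem 3.3 shows how runs can agree while remaining far from the limit: all of them concentrate around the same ridge function.

**The inverse-square baseline.** If $\Sigma$ is stationary with power spectrum $S(i)$, then at frequencies that are not self-conjugate,
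$$K_\lambda(i)=\frac12\cdot\frac{S(i)}{S(i)+\lambda}. \tag{3}$$
When $S$ decays as the inverse square of the radial frequency $r$, this is proportional to $(1+ar^2)^{-1}$ for some $a>0$. The inverse-square baseline in [1] is the member $a=1$ of the same family.

## 5 Conclusion

For latent diffusion generators, the limit of the random-secant estimator is independent of the prompt. At finite $M$, for Gaussian and log-concave priors, the estimator describes the prompt's covariance at a resolution set by $\log M$. For general Lipschitz generators, the empirical compatibility factor controls recovery of a random target, and the resulting measurement count is sharp up to logarithmic factors.

Three questions remain open.

1. Our two-sided laws require symmetric secants. What is the corresponding law for cross-class secants with nonzero mean?
2. Theorem 3.7 pays for a cover of the whole latent ball, whereas the experiments in [1] have $m<k$. Can an effective dimension replace $k$?
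3. We sample with replacement, as in the theory of [1]. For which priors does sampling without replacement remove the factor $\tau^{-2}$?

## A Proofs

### A.1 Prompt independence

**Proof of Theorem 3.2.** Put $a=\prod_ta_t$. By induction on the number of steps,
$$G(z,c)=\mathcal D\big(a(z+r_c(z))\big),$$
where $r_c$ is continuous and $b_c=\sup_z\|r_c(z)\|$ is finite.

For $x\in\mathbb R^k$, the map $z\mapsto x-r_c(z)$ sends the closed ball of radius $b_c$ about $x$ into itself. By Brouwer's theorem, some $z$ in this ball satisfies $z+r_c(z)=x$. Hence $G(\mathbb R^k,c)=\mathbb F$. Applying the same fact for $c'$ to $x=z+r_c(z)$, with $\|z\|\le R$, gives the stated inclusion.

Next fix $i$ and $0\le t<K(\mathbb F-\mathbb F)(i)$. The set of pairs $(z,z')$ whose secant satisfies $p_h(i)>t$ is open by continuity. It is nonempty because both ranges equal $\mathbb F$. It therefore has positive Gaussian measure and is almost surely hit. Since also $\widetilde K_M\le K(\mathbb F-\mathbb F)$, convergence follows. Frequencies where the limit vanishes contribute zero to $\widetilde\Lambda_M$, and the remaining ratios converge. This proves the second statement.

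Finally, let the columns of $U$ be an orthonormal basis for the range of the derivative. Every unit vector in that range is a limit of normalized secants. By (1),
$$K(\mathbb F-\mathbb F)(i)\ge\|U^\top E_iU\|\ge\tfrac12\operatorname{tr}(U^\top E_iU),$$
and the right side sums to $k'/2$. ∎

### A.2 The Gaussian ridge law

Definition 2.2 gives, for $a\ge1$,
$$\frac{K_\lambda}a\le K_{a\lambda}\le K_\lambda,\qquad \frac{d(\lambda)}a\le d(a\lambda)\le d(\lambda),\qquad \lambda\,\mathcal I'(\lambda)=-\frac{d(\lambda)}2. \tag{4}$$
If $K_\lambda(i)=0$, then $L_ih=0$ almost surely, and both ridge laws are trivial at $i$. In this subsection and the next we therefore assume $K_\lambda(i)>0$.

The ridge enters through the following deterministic fact.

**Lemma A.1 (Diagonalization at a ridge level).** *For each $i$ and $\lambda>0$, there is an orthonormal basis of $\mathbb R^n$ with the following property. If $x$ has coordinates $x_1,\dots,x_n$ in this basis and $h=\Sigma^{1/2}x$, then*
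$$\lambda x_n^2-\sum_{j<n}\sigma_jx_j^2\;\le\;\frac{|L_ih|^2}{K_\lambda(i)}-\|h\|^2\;\le\;\lambda(x_{n-1}^2+x_n^2).$$

**Proof.** The middle expression is $x^\top Qx$, where
$$Q=K_\lambda(i)^{-1}\Sigma^{1/2}E_i\Sigma^{1/2}-\Sigma.$$
Use an eigenbasis of $Q$, with eigenvalues $q_1\le\dots\le q_n$. The definition of $K_\lambda(i)$ says that $x^\top Qx\le\lambda\|x\|^2$, with equality for some $x\ne0$. Thus $q_n=\lambda$.

Since $Q\succeq-\Sigma$, eigenvalue monotonicity gives $q_j\ge-\sigma_j$. Since $Q$ is dominated by a matrix of rank at most two, $q_j\le0$ for $j\le n-2$. These facts give both inequalities. ∎

We next show that the probability of reaching the level $K_\lambda(i)$ is governed by $e^{-\mathcal I(\lambda)}$, at every frequency.

**Lemma A.2 (Tails of one Gaussian secant).** *If $h\sim\mathcal N(0,\Sigma)$, $\lambda>0$ and $0<\varepsilon\le1$, then*
$$\mathbb P\big(p_h(i)>(1+\varepsilon)K_\lambda(i)\big)\le\left(1+\frac1\varepsilon\right)e^{-\mathcal I(\lambda)}, \tag{5}$$
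$$\mathbb P\left(p_h(i)\ge\frac{K_\lambda(i)}{1+\varepsilon}\right)\ge\frac{\sqrt\varepsilon}2\,e^{-\mathcal I(\lambda)}. \tag{6}$$

**Proof.** Put $t=(1+\varepsilon)K_\lambda(i)$. By Markov's inequality and Gaussian integration,
$$\mathbb P(p_h(i)>t)\le\mathbb E\exp\left(\frac{|L_ih|^2/t-\|h\|^2}{2\lambda}\right)=e^{-\mathcal I(\lambda)}\det\left(I-t^{-1}H_\lambda^{1/2}E_iH_\lambda^{1/2}\right)^{-1/2}.$$
The subtracted matrix is positive semidefinite, with rank at most two and norm $1/(1+\varepsilon)$. So the integral is finite, and the last factor is at most $1+1/\varepsilon$. This proves (5).

For a standard normal variable $\gamma$ and $u\ge0$, polar coordinates give Craig's formula [14],
$$\mathbb P(\gamma^2\ge u)=\frac2\pi\int_0^{\pi/2}e^{-u/(2\cos^2\theta)}\,d\theta.$$
Restricting the integral to $\theta\le\arctan\sqrt\varepsilon$ and using $\arctan\sqrt\varepsilon\ge\pi\sqrt\varepsilon/4$, we obtain
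$$\mathbb P(\gamma^2\ge u)\ge\frac{\sqrt\varepsilon}2\,e^{-(1+\varepsilon)u/2}.$$

Write $h=\Sigma^{1/2}x$ with $x$ standard Gaussian, and apply Lemma A.1 at $\lambda'=(1+\varepsilon)\lambda$. Conditioning on $x_1,\dots,x_{n-1}$ gives
$$\mathbb P\big(p_h(i)\ge K_{\lambda'}(i)\big)\ge\mathbb P\Big(\lambda'x_n^2\ge\sum_{j<n}\sigma_jx_j^2\Big)\ge\frac{\sqrt\varepsilon}2\prod_{j<n}\left(1+\frac{\sigma_j}\lambda\right)^{-1/2}.$$
The product is at least $e^{-\mathcal I(\lambda)}$, and $K_{\lambda'}\ge K_\lambda/(1+\varepsilon)$ by (4). This proves (6). ∎

**Proof of Theorem 3.3.** Write $d=d_M$ and $Z=\widetilde K_M(i)/K_{\lambda_M}(i)$. Integrating (4) gives
$$\mathcal I(e^{-u}\lambda_M)\ge\log M+\frac{ud}2\quad(u\ge0),\qquad \mathcal I(e^u\lambda_M)\le\log M-\frac{ud}4\quad(0\le u\le\tfrac12).$$

Apply (5) with $\lambda=e^{-u}\lambda_M$ and $1+\varepsilon=e^v$, where $0<v\le1/2$. Since $K_\lambda\le e^uK_{\lambda_M}$, a union bound over the secants yields
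$$\mathbb P(Z>e^{u+v})\le(1+1/v)\,e^{-ud/2}. \tag{7}$$
For $0<s\le1$, the choice $u=v=s/2$ gives $\mathbb P(Z>e^s)\le3s^{-1}e^{-sd/4}$.

Now apply (6) with $\lambda=e^{s/2}\lambda_M$ and $1+\varepsilon=e^{s/2}$. Each secant reaches the level $e^{-s}K_{\lambda_M}(i)$ with probability at least $\sqrt{s/8}\,e^{sd/8}/M$. By independence and $e^{-x}\le1/(ex)$,
$$\mathbb P(Z<e^{-s})\le\exp\left(-\sqrt{s/8}\,e^{sd/8}\right)\le2s^{-1}e^{-sd/8}. \tag{8}$$
This proves the first claim.

For the second claim, use
$$\mathbb E|Z-1|=\int_0^\infty\left[e^s\,\mathbb P(Z>e^s)+e^{-s}\,\mathbb P(Z<e^{-s})\right]ds.$$
On $(0,1]$ the integrand is at most $e\min\{1,5s^{-1}e^{-sd/8}\}$. Splitting at $s=8\log d/d$ bounds this part by
$$e\left(\frac{8\log d}d+\frac5{d\log d}\right).$$
On $(1,\infty)$, use (7) with $v=1/2$, and (8) with $s=1$. For $d\ge3$, this part is at most $6e^{1-d/4}+2e^{-d/8}$. Both parts are $O(\log d/d)$. ∎

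### A.3 The log-concave ridge law

Write $h=\Sigma^{1/2}x$, where $x$ is symmetric, log-concave and isotropic (it has identity covariance). If $\Sigma$ is singular, we give $x$ independent Gaussian coordinates on the kernel. We use three published facts.

- **Prékopa's theorem** [15]. Integrating a log-concave function over some of its variables gives a log-concave function.
- **Consequences of Borell's lemma** [15]. There are absolute constants $C_1,\beta>0$ such that every unit vector $v$ satisfies $\mathbb P(|\langle v,x\rangle|>t)\le2e^{-t/C_1}$ for all $t\ge0$, and $\mathbb E|\langle v,x\rangle|\ge2\beta$.
- **The slicing theorem** [16], in its equivalent form for densities [15]. There is an absolute constant $C_2$ such that every isotropic log-concave density on $\mathbb R^j$ is bounded by $C_2^j$.

The next two lemmas replace the Gaussian integrals above. The link between slicing and small-ball estimates behind the first is well known [17].

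**Lemma A.3 (Short secants are rare).** *With $C_3=2\pi eC_2^2$, every $\lambda>0$ satisfies*
$$\mathbb E\exp\left(-\frac{C_3\|h\|^2}{2\lambda}\right)\le e^{-\mathcal I(\lambda)}.$$

**Proof.** Work in an eigenbasis of $\Sigma$. Put $u_j=\sigma_j/\lambda$, $\theta_j=\min\{1,u_j\}$ and $a_j=\max\{1,u_j\}$. Let a random set $S$ contain each $j$ independently with probability $\theta_j$. Then
$$\frac{\|h\|^2}\lambda=\mathbb E_S\sum_{j\in S}a_jx_j^2.$$

For fixed $S$, the marginal density of $(x_j)_{j\in S}$ is at most $C_2^{|S|}$, so
$$\mathbb E_x\exp\Big(-\frac{C_3}2\sum_{j\in S}a_jx_j^2\Big)\le\prod_{j\in S}(ea_j)^{-1/2}.$$
The map $V\mapsto\log\mathbb E_xe^{-V(x)}$ is convex by Hölder's inequality. Averaging over $S$ therefore gives
$$\log\mathbb E\exp\left(-\frac{C_3\|h\|^2}{2\lambda}\right)\le-\frac12\sum_j\theta_j\log(ea_j).$$
The $j$th summand equals $u_j$ if $u_j\le1$ and $\log(eu_j)$ otherwise. In both cases it is at least $\log(1+u_j)$. ∎

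**Lemma A.4 (Mass of a shifted ellipsoid).** *For every symmetric matrix $B$ and unit vector $v$,*
$$\mathbb E\exp\left(-\tfrac12\|B(x-\beta v)\|^2\right)\ge\det(I+B^2)^{-3}.$$

**Proof.** Let $\phi(a)=-\log\mathbb E\exp(-\frac12\|B(x-a)\|^2)$. This function is nonnegative, and it is convex by Prékopa's theorem.

The set $\{\mathbb E[\chi(x)x]:\chi\text{ odd},\ |\chi|\le1\}$ is convex. Its support function at a unit vector $u$ is $\mathbb E|\langle u,x\rangle|\ge2\beta$, so it contains $\beta v$. For the corresponding $\chi$, symmetry shows that $1+\chi$ is a probability density with respect to the law of $x$, with mean $\beta v$. By Jensen's inequality,
$$\phi(\beta v)\le\mathbb E[(1+\chi(x))\phi(x)]\le2\,\mathbb E\phi(x).$$

Let $Y=Bx+\gamma$, where $\gamma$ is an independent standard Gaussian vector. Let $x'$ be a conditionally independent copy of $x$ given $Y$. Apply the Gibbs inequality
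$$-\log\mathbb E_Pe^{-V}\le\mathrm{KL}(\nu\,\|\,P)+\mathbb E_\nu V$$
with $P$ the law of $x$, $\nu$ its conditional law given $Y$, and $V=\frac12\|B(\cdot-x)\|^2$. Taking expectations gives
$$\mathbb E\phi(x)\le\mathrm{MI}(x;Y)+\tfrac12\mathbb E\|B(x'-x)\|^2,$$
where $\mathrm{MI}$ denotes mutual information.

The first term is at most $\frac12\log\det(I+B^2)$, since Gaussians maximize entropy at fixed covariance. The second is the minimum mean squared error for estimating $Bx$ from $Y$. The best linear estimator bounds it by
$$\operatorname{tr}\big(B^2(I+B^2)^{-1}\big)\le\log\det(I+B^2).$$
Hence $\phi(\beta v)\le3\log\det(I+B^2)$. ∎

**Proof of Theorem 3.4.** Put $q=\log M$.

*Upper bound.* Take $\lambda=\lambda_{M^3}$. Lemma A.3 and Markov's inequality give
$$\mathbb P\big(\|h\|^2\le2q\lambda/C_3\big)\le e^qM^{-3}=M^{-2}.$$
So all $M$ secants satisfy $\|h\|^2>2q\lambda/C_3$, except with probability $1/M$.

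For every frequency and every secant, consider the last two coordinates in Lemma A.1. All of these have modulus at most $5C_1q$, except with probability $4nM^{-4}\le n/M^2$. When both events hold, the upper inequality of that lemma gives
$$p_{h_\ell}(i)\le K_\lambda(i)\left(1+\frac{50C_1^2q^2\lambda}{\|h_\ell\|^2}\right)\le\big(1+25C_1^2C_3q\big)K_\lambda(i).$$

*Lower bound.* Take $\lambda=\lambda_{M^{1/12}}$ and $\Gamma=8q/\beta^2\ge1$. Fix $i$, and use the basis of Lemma A.1 at level $\Gamma\lambda$. Let $v$ be the last basis vector, and set
$$B^2=\operatorname{diag}(\sigma_1/\lambda,\dots,\sigma_{n-1}/\lambda,\Gamma),\qquad \mathcal E=\{\|B(x-\beta v)\|^2\le2q\}.$$
We have $\det(I+B^2)\le(1+\Gamma)M^{1/6}$. The integrand in Lemma A.4 is at most $1$ on $\mathcal E$ and at most $1/M$ elsewhere. Thus, for $M\ge C$,
$$\mathbb P(\mathcal E)\ge(1+\Gamma)^{-3}M^{-1/2}-M^{-1}\ge2q/M.$$

On $\mathcal E$ we have $x_n\ge\beta/2$, and so
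$$\sum_{j<n}\sigma_jx_j^2\le2q\lambda\le\Gamma\lambda x_n^2.$$
Lemma A.1 and (4) then give $p_h(i)\ge K_{\Gamma\lambda}(i)\ge K_\lambda(i)/\Gamma$. All $M$ secants miss $\mathcal E$ with probability at most $e^{-2q}=M^{-2}$. A union bound over $i$ completes the proof. ∎

### A.4 Recovery guarantees

We first bound the energy of a fresh secant that lies above the estimator. The argument is a standard leave-one-out count, as in [18].

**Lemma A.5 (Excess of a fresh secant).** *If $h$ is a random secant independent of $h_1,\dots,h_M$, then*
$$\mathbb E\sum_{i\in D}\big(p_h(i)-\widetilde K_M(i)\big)_+\le\frac{\mathbb E\widetilde\kappa_M}M.$$

**Proof.** The left side is $\Delta=\mathbb E\widetilde\kappa_{M+1}-\mathbb E\widetilde\kappa_M$. For nonnegative numbers $a_1,\dots,a_{M+1}$,
$$\sum_\ell\Big(a_\ell-\max_{\ell'\ne\ell}a_{\ell'}\Big)_+\le\max_\ell a_\ell,$$
because at most one term is positive. Apply this at each frequency. By exchangeability,
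$$(M+1)\Delta\le\mathbb E\widetilde\kappa_{M+1}=\mathbb E\widetilde\kappa_M+\Delta,$$
which is the claim. ∎

We also use the Chernoff bound in the following form.

**Lemma A.6 (Concentration of square roots).** *Let $\overline Y$ be the average of $m$ i.i.d. variables in $[0,b]$ with mean $\nu$. For $s>0$, each of the events $\sqrt{\overline Y}>\sqrt\nu+s$ and $\sqrt{\overline Y}<\sqrt\nu-s$ has probability at most $e^{-ms^2/b}$.*

**Proof.** We may assume $\nu>0$. Convexity gives $\mathbb Ee^{tY/b}\le\exp(\nu(e^t-1)/b)$ for all real $t$. Hence the tail of $\overline Y$ beyond a level $a\ge0$, on either side of $\nu$, has probability at most
$$\exp\left(-\frac mb\left[a\log\frac a\nu-a+\nu\right]\right).$$
The inequality $\log(a/\nu)\ge2(1-\sqrt{\nu/a})$ shows that the bracket is at least $(\sqrt a-\sqrt\nu)^2$. ∎

The proof below bounds measured energy from below by a truncated energy, in the spirit of the small-ball method [19].

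**Proof of Theorem 3.7.** *Step 1: the reference secants.* Put $e_j=f^*-g_j$. Each $e_j$ is a random secant for $(c_*,c_r)$, independent of those used in the design. Write $e_j=u_j+v_j$, where $u_j$ is obtained by shrinking each coefficient $L_ie_j$ to modulus at most $\|e_j\|\sqrt{\overline\Lambda\mu(i)}$.

We have $\overline\Lambda\mu\ge\widetilde K_M^{c_*,c_r}$, and $(a-b)_+^2\le(a^2-b^2)_+$ for $a,b\ge0$. Lemma A.5 and the assumption on $M$ therefore give
$$\mathbb E\frac{\|v_j\|^2}{\|e_j\|^2}\le\frac{\tau^2\delta}{4J}.$$
Since $\mathbb E_\Omega\|A_\Omega v_j\|^2=\|v_j\|^2$, the same bound holds with $A_\Omega v_j$ in place of $v_j$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\max\{\|v_j\|,\|A_\Omega v_j\|\}\le\tau\|e_j\|\qquad(j\le J). \tag{9}$$

*Step 2: concentration.* Put $T_+=3\xi+4\eta$ and
$$\Psi(h)^2=\sum_{i\in D}\min\big\{|L_ih|^2,\ 4T_+^2\overline\Lambda\mu(i)\big\}.$$
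The function $\Psi$ is $1$-Lipschitz. By the volumetric bound in latent space, $\mathbb F_{c_r}(R)$ has a net $\mathcal Z$ of radius $\tau\xi\sqrt{\underline\mu}$ with
$$|\mathcal Z|\le\left(1+\frac{2LR}{\tau\xi\sqrt{\underline\mu}}\right)^k.$$

Condition on everything except $\Omega$. For $j\le J$ and $f_0\in\mathcal Z$, apply Lemma A.6 to the values at the sampled frequencies of
$$\frac{|L_iu_j|^2}{\mu(i)}\le\overline\Lambda\|e_j\|^2\qquad\text{and}\qquad\min\left\{\frac{|L_i(f_0-f^*)|^2}{\mu(i)},\ 4T_+^2\overline\Lambda\right\}.$$
Their means are $\|u_j\|^2$ and $\Psi(f_0-f^*)^2$. Except with probability $(2J+|\mathcal Z|)e^{-m\tau^2/\overline\Lambda}\le\delta/2$, we obtain
$$\big|\,\|A_\Omega u_j\|-\|u_j\|\,\big|\le\tau\|e_j\|\qquad(j\le J), \tag{10}$$
$$\Psi(f_0-f^*)\le\|A_\Omega(f_0-f^*)\|+2\tau T_+\qquad(f_0\in\mathcal Z). \tag{11}$$
From now on, assume (9)–(11) and $\min_j\|e_j\|\le\xi$.

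*Step 3: clipping nearly fixes the target.* By (9), (10) and $3\tau\le1/2$,
$$\tfrac12\|e_j\|\le\|A_\Omega e_j\|\le\tfrac32\|e_j\|.$$
The choice of $g$ then gives
$$\|f^*-g\|\le2\|A_\Omega(f^*-g)\|\le T\le2\min_j\|A_\Omega e_j\|+4\eta\le T_+.$$
If $g=g_j$, the discs defining $\Pi$ thus have radii at least as large as those defining $u_j$. Therefore
$$\|\Pi f^*-f^*\|\le\|v_j\|\le\tau T_+. \tag{12}$$

*Step 4: an arbitrary candidate.* Projection onto a disc is a contraction, and two points of a disc differ by at most its diameter. Hence $\|\Pi f-\Pi f^*\|\le\Psi(f-f^*)$.

Choose $f_0\in\mathcal Z$ nearest to $f$. Since $\|A_\Omega\|\le\underline\mu^{-1/2}$, both $\|f-f_0\|$ and $\|A_\Omega(f-f_0)\|$ are at most $\tau\xi$. By (11),
$$\|\Pi f-\Pi f^*\|\le\|A_\Omega(f-f^*)\|+2\tau T_++2\tau\xi.$$
Adding (12) yields
$$\|\Pi f-f^*\|\le\|y-A_\Omega f\|+(1+12\tau)\eta+11\tau\xi.$$
Since $\tau\le1/6$, the theorem follows. ∎

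### A.5 The lower bound

**Proof of Theorem 3.9.** Choose disjoint sets $S_1,S_2\subseteq D$, each consisting of $k/4$ pairs of distinct conjugate frequencies. For $a=1,2$, let $U_a\in\mathbb R^{n\times k/2}$ have orthonormal columns spanning the real signals with spectrum in $S_a$. For $z=(z_1,z_2)$, set
$$G(z,c)=k^{-1/2}\big(U_1z_1+\sqrt{v_c}\,U_2z_2\big),\qquad v_{c_r}=\tau^2,\quad v_{c_s}=\tau^2/\rho.$$
The two ranges coincide.

Fix either prompt, and put $u=2/(k\lambda)$. Its secant covariance satisfies
$$\mathcal I(\lambda)=\frac k4\big[\log(1+u)+\log(1+v_cu)\big].$$
Let $\lambda=\lambda_N$ with $\sqrt M\le N\le M^2$. Since $\log N\le k/8$, we have $u\le1$, and hence $ku/8\le\log N\le ku/2$. By (3),
$$K_\lambda\asymp\frac{\log M}k\ \text{ on }S_1,\qquad K_\lambda\asymp\frac{v_c\log M}k\ \text{ on }S_2,$$
and $K_\lambda$ vanishes elsewhere.

Lemma A.2 with $\varepsilon=1$ shows that
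$$\tfrac12K_{\lambda_{\sqrt M}}\le\widetilde K_M^{c,c}\le2K_{\lambda_{M^2}}$$
at all frequencies and for both prompts, except with probability $2k(2/M+e^{-\sqrt M/2})$. This probability is at most $0.1$ for large $k$, because $M\ge k^2$.

On this event, $\widetilde\kappa_M^{c,c}\asymp\log M$. Since $\zeta/n\le\tau^2/(\rho k)$,
$$\widetilde\mu_{c_s}\asymp\frac1k\ \text{ on }S_1,\qquad \widetilde\mu_{c_s}\asymp\frac{\tau^2}{\rho k}\ \text{ on }S_2.$$
Dividing $\widetilde K_M^{c_r,c_r}$ by $\widetilde\mu_{c_s}$ proves the first statement.

Condition on the secants in this event. The expected number of measurements in $S_2$ is $O(m\tau^2/\rho)$, which is at most $k/80$ when $C$ is large enough. With probability at least $0.9$, there are at most $k/8$ of them. At least $k/8$ conjugate pairs in $S_2$ are then unobserved, and they span a real subspace of dimension at least $k/4$.

Given $\Omega$, the component of $f^*$ in this subspace is independent of the data, and its coordinates are independent $\mathcal N(0,\tau^2/k)$ variables. By Anderson's inequality [20], among balls of a given radius, a centered Gaussian gives the most mass to the centered one. Every estimator therefore has conditional probability
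$$\mathbb P\big(\|\widehat f-f^*\|<\tau/3\big)\le\mathbb P\big(\chi^2_{k/4}<k/9\big)\le0.1$$
for large $k$. The three exceptional probabilities sum to at most $0.3$, which proves the second statement. ∎
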